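\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\m}{\mathbf{m}}

\title{Phase-only Reconstruction between Almost All and All Signals: Exceptional Set and Minimal Measurement Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $\x\in\C^d$, up to a positive factor, from the phases of $\A\x$, where $\A\in\C^{m\times d}$. Chen and Ng proved that the minimal number of measurements is $2d-1$ for almost all signals, and lies between $2d$ and $4d-2$ for all signals. These are the two ends, $k=1$ and $k=2d-2$, of one question: what is the least number $\m(d,k)$ of measurements for which the unrecoverable signals have real codimension at least $k$? We prove that $\m(d,k)=2d-2+k$ for every fixed $k$ and all sufficiently large $d$. Throughout the range $1\le k\le 2d-2$, the same formula is correct up to an additive error of $2\log_2d+3$. Both lower bounds hold for every matrix, with no genericity assumption. We also show that affine phase-only reconstruction of all signals takes exactly $3d$ measurements, which closes the gap between $2d+1$ and $3d$ left by Chen and Ng.
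\end{abstract}

\section{Introduction}

In phase-only reconstruction one observes $\sign(\A\x)$, where $\sign(a)=a/|a|$ and $\sign(0)=0$, and wants to find $\x$ up to a positive factor. The problem goes back to the study of Fourier phase \cite{hayes}. Chen and Ng \cite{chen} developed its theory for general complex matrices. They showed that the minimal measurement number for almost all signals is $\m_{\rm ae}(d)=2d-1$, and that the one for all signals satisfies $2d\le\m_{\rm all}(d)\le4d-2$ \cite[Theorems 3--5]{chen}.

By a criterion of Bandeira, Cahill, Mixon and Nelson \cite{bandeira}, the second number is also the minimal measurement number of phase retrieval. It is therefore $4d-O(\log d)$ \cite{conca,heinosaari,wang}. So about $2d$ measurements separate ``almost all'' from ``all'', and these results do not say what is gained in between. The difference matters. A null set can be a hypersurface that a moving signal has to cross, whereas a set of codimension $k$ is missed by a generic $(k-1)$-parameter family of signals.

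Our aim is to quantify this gain. Let $\mathcal{W}_\A$ be the set of $\x$ for which $\sign(\A\y)=\sign(\A\x)$ forces $\y=t\x$ with $t>0$. We call $\B_\A=\C^d\setminus\mathcal{W}_\A$ the \emph{exceptional set} and define
\[
\m(d,k)=\min\{m:\ \dim_\R\B_\A\le 2d-k\text{ for some }\A\in\C^{m\times d}\}.
\]
We will see that $\m(d,1)=\m_{\rm ae}(d)$ and $\m(d,2d-2)=\m_{\rm all}(d)$. We prove the following.

\begin{itemize}
\item For every $k$ there is $d_0(k)$ such that
\begin{equation}\label{main}
\m(d,k)=2d-2+k\qquad\text{for all }d\ge d_0(k)
\end{equation}
(Theorem \ref{exact}). The exact result of \cite{chen} is the case $k=1$.

\item For all $d\ge2$ and $1\le k\le 2d-2$,
\begin{equation}\label{uniform}
2d-5+k-2\log_2d\ <\ \m(d,k)\ \le\ 2d-2+k
\end{equation}
(Theorems \ref{generic}--\ref{lower}). The upper bound is attained for $k=2$, and for all odd $k$ when $d-1$ is a power of two. For a generic matrix with $2d-2\le m<\m_{\rm all}(d)$, the exceptional set has codimension exactly $m-2d+2$.
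\end{itemize}

The upper bound is a dimension count. The work lies in showing that no special matrix does better. Real equations can define a set of smaller dimension than expected, and this does happen here: Vinzant's frame \cite{vinzant} gives $\m(4,6)\le 11<12$. Thus (\ref{main}) cannot hold for all pairs $(d,k)$. At the endpoint $k=2d-2$ we do not improve the bounds that come from phase retrieval.

Section \ref{sec2} describes the exceptional set by a rank condition. Sections \ref{sec3} and \ref{sec4} prove (\ref{uniform}) and (\ref{main}). Section \ref{sec5} compares the results and methods with earlier work, Section \ref{sec6} treats affine measurements, and Section \ref{sec7} lists open questions. A combinatorial lemma is proved in the Appendix.

\subsection{Preliminaries and notations}

We assume $d\ge2$, write $[m]=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$, and regard the $j$-th row of $\A$ as a complex linear form $a_j$. As in \cite{chen}, let
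\[
\Hh_\A=\{\x\in\C^d: a_j(\x)\ne0\text{ for all }j\}.
\]
For $S\subset[m]$ let $F_S=\{\x:a_j(\x)=0\text{ for all }j\in S\}$. We call $S$ \emph{free} if its rows are linearly independent and no other row lies in their span.

The dimension of a semialgebraic set is its real dimension, with $\dim\varnothing=-\infty$. A property is \emph{generic} if it holds outside a proper algebraic subset. We use the basic properties of dimension in \cite[Section 2.8]{bcr}, in particular $\dim\overline X=\dim X$ and
\begin{equation}\label{frontier}
\dim(\overline X\setminus X)<\dim X\qquad(X\neq\varnothing).
\end{equation}

\section{The exceptional set}\label{sec2}

If $\rank\A<d$, then $\B_\A=\C^d$. Otherwise we use the real vector space
\[
K(\x)=\{\y\in\C^d:\Im(\overline{a_j(\x)}\,a_j(\y))=0\text{ for all }j\},
\]
which contains $\x$, and the set $\Sigma_\A=\{\x\ne\mathbf0:\dim K(\x)\ge2\}$. Both $\B_\A$ and $\Sigma_\A$ are semialgebraic and invariant under nonzero complex scalars. On $\Hh_\A$, the next lemma restates the rank criterion of \cite[Theorem 1]{chen}.

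\begin{lem}\label{rank}
Let $\rank\A=d$. Then $\B_\A\subset\Sigma_\A\subset\overline{\B_\A}$ and $\B_\A\cap\Hh_\A=\Sigma_\A\cap\Hh_\A$. If $\B_\A\ne\varnothing$, then $\dim\B_\A=\dim\Sigma_\A\ge3$.
\end{lem}

\begin{proof}
Let $\x\in\B_\A$, and let $\y$ have the same phases without being a positive multiple of $\x$. Then $\A\x\neq\mathbf 0$, so $\y$ is not a real multiple of $\x$. Since $\y\in K(\x)$, we get $\x\in\Sigma_\A$.

Conversely, let $\x\in\Sigma_\A$ and $\y\in K(\x)\setminus\R\x$. For each $j$, the numbers $a_j(\x)$ and $a_j(\y)$ lie on one real line through $0$. Hence $\sign(\A(\x+t\y))$ is constant for small $t>0$, and these points $\x+t\y$ belong to $\B_\A$. If $\x\in\Hh_\A$, the value $t=0$ may be included.

Finally, $\x$ and $\y$ are independent over $\C$, because $\y=\lambda\x$ would give $\Im(\lambda)|a_j(\x)|^2=0$ for all $j$. The nonzero vectors $e^{\ii\theta}(s\x+t\y)$ with $\theta,s,t\in\R$ form a three-dimensional subset of $\Sigma_\A$.
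\end{proof}

It follows that $\m(d,2d-2)=\m_{\rm all}(d)$. Also $\m(d,1)=\m_{\rm ae}(d)$, since a semialgebraic set is null exactly when it has positive codimension.

When $a_j(\x)\neq0$, we write $\omega_j(\x)$ for the real form $\y\mapsto\Im(a_j(\y)/a_j(\x))$. It is the differential of $\arg a_j$ at $\x$. For a complex subspace $F\subset\C^d$ and $X\subset[m]$, put
\[
\delta_F(X)=2\rank\{a_j|_F:j\in X\}-|X|.
\]
We call $E\subset[m]$ \emph{sparse on $F$} if $\delta_F(X)\ge1$ for all nonempty $X\subset E$.

\begin{lem}[Draisma, Eggleston, Pendavingh, Rau and Yuen \cite{draisma}]\label{amoeba}
Suppose no row of $E$ vanishes on $F$. The forms $\omega_j(\x)|_F$, $j\in E$, are independent for generic $\x\in F$ if and only if $E$ is sparse on $F$.
\end{lem}

Indeed, the main theorem of \cite{draisma} says that the image of the map $\x\mapsto(\log|a_j(\x)|)_{j\in E}$ on $F$ has dimension $\min\sum_i(2\rank\{a_j|_F:j\in P_i\}-1)$, the minimum being over partitions $\{P_i\}$ of $E$. The differential of this map is $\y\mapsto(\omega_j(\x)(\ii\y))_j$, and the minimum equals $|E|$ exactly when $E$ is sparse.

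The function $\delta_F$ is submodular, and $\delta_F(X)\equiv|X|\pmod 2$. A subset $X$ of a sparse set $E$ is \emph{tight} if $\delta_F(X)=1$. If two tight sets meet, then their union and intersection are tight. A row $l\in E$ is \emph{single} if $\{l\}$ is the only tight subset of $E$ containing it. For $l\in E$ and $F'=F\cap\ker a_l$ we have
\begin{equation}\label{contract}
\delta_{F'}(X)=\delta_F(X\cup\{l\})-1\qquad(X\subset E\setminus\{l\}).
\end{equation}
So if $l$ is single, then $E\setminus\{l\}$ is sparse on $F'$.

\begin{lem}\label{degree}
If $\A\in\C^{(2d-1)\times d}$ has rank $d\geq 2$, then $\dim\Sigma_\A\ge2d-1$.
\end{lem}

\begin{proof}
The map $\x\mapsto(|a_j(\x)|^2)_j$ is homogeneous, and its differential has kernel $\ii K(\x)$. Hence the image of $\Sigma_\A$ in $\mathbb{CP}^{d-1}$ is the critical set of
\[
f([\x])=(|a_j(\x)|^2/\|\A\x\|^2)_j .
\]
This map takes values in an affine space of dimension $2d-2$, whose volume form is exact. So the Jacobian of $f$ has integral zero, and it either vanishes identically or takes both signs. In the second case the critical set disconnects $\mathbb{CP}^{d-1}$, which a closed semialgebraic set of codimension at least two cannot do.
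\end{proof}

\section{Exceptional sets of arbitrary codimension}\label{sec3}

We begin with generic matrices, for which the answer is exact.

\begin{theorem}\label{generic}
Let $m\ge2d-2$. A generic $\A\in\C^{m\times d}$ satisfies $\dim\B_\A\le4d-2-m$, with equality if $m<\m_{\rm all}(d)$. In particular, $\m(d,k)\le2d-2+k$.
\end{theorem}

\begin{proof}
Consider the triples $(\A,\x,\y)$ with $\x,\y$ independent over $\C$ and $\y\in K(\x)$. For fixed $(\x,\y)$, each row lies on a real quadric hypersurface. So the triples form a set of dimension $4d+2md-m$, and its fiber over a generic $\A$ has dimension at most $4d-m$. In this fiber each $\x\in\Sigma_\A$ comes with a set of $\y$ of dimension at least two. Hence $\dim\Sigma_\A\le4d-2-m$.

Now let $m<\m_{\rm all}(d)$ and
\[
\mathcal Z=\{(\A,\x):\x\in\Hh_\A,\ \dim K(\x)=2\}.
\]
For fixed $\x\neq\mathbf 0$, the map $a\mapsto\Im(\overline{a(\x)}a(\cdot))$ is a submersion from $\{a:a(\x)\ne0\}$ to the real forms on $\C^d/\R\x$. Real $m\times(2d-1)$ matrices of rank $2d-2$ form a submanifold of codimension $m-2d+2$. Hence so does $\mathcal Z$.

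Let $\Omega$ be the connected real-analytic manifold of tuples $(\mathbf U,\mathbf s,\mathbf t,\mathbf R,\mathbf P)$, where $\mathbf U$ is a diagonal unitary $m\times m$ matrix, $\mathbf s,\mathbf t\in\R^m$, $\mathbf R\in\C^{m\times(d-2)}$ and $\mathbf P\in GL_d(\C)$. Put $\A=\mathbf U[\mathbf s,\mathbf t,\mathbf R]\mathbf P^{-1}$, and let $\x$ be the first column of $\mathbf P$. Since $m<\m_{\rm all}(d)$, every matrix occurs in a triple as above, so the map $\Omega\to\C^{m\times d}$ is onto. By Sard's theorem and analyticity, it is a submersion on a dense open set $\Omega'$.

Shrink $\Omega'$ so that $\mathbf s$ has no zero entry and $[\mathbf s,\mathbf t,\Re\mathbf R,\Im\mathbf R]$ has rank $2d-2$. Then $(\A,\x)\in\mathcal Z$, and the projection $\mathcal Z\to\C^{m\times d}$ is a submersion at this point. Its fiber there has dimension $4d-2-m$. Thus $\dim\Sigma_\A\ge4d-2-m$ for a dense set of matrices. The condition is semialgebraic, so it holds generically.
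\end{proof}

With Lemma \ref{degree}, this gives $\m(d,2)=2d$ for all $d\ge 2$. The next bound applies to every matrix.

\begin{theorem}\label{lower}
Let $1\le k\le2d-2$ and $q=\lfloor(k-1)/2\rfloor$, and let $2^v$ be the largest power of two dividing $\binom{d-1+q}{q}$. Then
\[
\m(d,k)\ge2d-1+2q-2v.
\]
In particular (\ref{uniform}) holds, and $\m(d,k)=2d-2+k$ if $k$ is odd and $v=0$.
\end{theorem}

\begin{proof}
Suppose $\dim\B_\A\le2d-k$. The image of $\Sigma_\A$ in $\mathbb{CP}^{d-1}$ has codimension greater than $2q$, so a generic linear $\mathbb{CP}^q$ misses it. On this $\mathbb{CP}^q$ let $L$ be the tautological line bundle, and let $h=c_1(L^*)$. The real bundle map
\[
\mathrm{Hom}(L,\C^d)\to\R^m,\qquad f\mapsto\|\x\|^{-2}\big(\Im(\overline{a_j(\x)}\,a_j(f(\x)))\big)_j\quad(\mathbf 0\neq\x\in L)
\]
has as kernel the trivial real line spanned by the inclusion. Its cokernel $\nu$ has rank $r=m-2d+1$, and $\nu\oplus(L^*)^{\oplus d}$ is trivial.

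Therefore $\nu$ has a spin$^c$ structure with first Chern class $c=-dh$. Its complex spinor bundle $\Delta$ has Chern character $2^{\lfloor r/2\rfloor}e^{c/2}\prod_i\cosh(\xi_i/2)$, where the $\xi_i^2$ are the Pontryagin roots of $\nu$ (see \cite{lawson}). The last product is multiplicative in the bundle, so it equals $\cosh(h/2)^{-d}$. With $u=e^h-1$ we obtain
\[
\mathrm{ch}\,\Delta=2^{\lfloor r/2\rfloor}(1+u/2)^{-d}.
\]
The Chern character maps the complex $K$-theory of $\mathbb{CP}^q$ onto $\mathbb Z[u]/(u^{q+1})$. Hence the coefficient of $u^q$, which is $\pm2^{\lfloor r/2\rfloor-q}\binom{d-1+q}{q}$, is an integer. This gives $r\ge2q-2v$.

Finally $2q\ge k-2$, and $2^v\le d-1+q<2d$ by Kummer's theorem. This yields (\ref{uniform}).
\end{proof}

If $d-1$ is a power of two, then $v=0$ throughout, because $q<d-1$. On the other hand, if $d$ is a power of two and $k\ge3$ is fixed, then $v=\log_2d-O(1)$ and Theorem \ref{lower} gives nothing for large $d$. The exact formula needs a different argument.

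\section{Exceptional sets of fixed codimension}\label{sec4}

Our main theorem produces unrecoverable signals even among those with no zero measurement.

\begin{theorem}\label{exact}
Fix $\kappa\ge1$. For all sufficiently large $d$, every $\A\in\C^{m\times d}$ with nonzero rows and $m\le2d-2+\kappa$ satisfies
\[
\dim(\B_\A\cap\Hh_\A)\ge2d-\kappa .
\]
Consequently, $\m(d,k)=2d-2+k$ for every fixed $k$ and all sufficiently large $d$.
\end{theorem}

Adding nonzero rows only shrinks $\B_\A\cap\Hh_\A$. So in this section all rows are nonzero and $m=2d-2+\kappa$.

We work near a signal on which a set $S$ of $\kappa$ rows vanishes. A topological argument forces a rank drop nearby, but possibly only where some of these rows still vanish (Lemma \ref{torus}). We then move off their hyperplanes one at a time, gaining a dimension at each step. This is possible for all but boundedly many rows, because fixing nearly all phases leaves a linear space of bounded dimension (Lemma \ref{descent}). Lemmas \ref{many} and \ref{tuples} deal with linear dependencies among the rows.

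For $s\in\R$ let $b_j(s,\y)=\Im a_j(\y)-s\,\Re a_j(\y)$. It vanishes when $a_j(\y)$ lies on the line of slope $s$. Given $S\subset[m]$, slopes $t\in\R^S$ and $G\subset S$, let $Y_G$ be the set of $\x$ such that $\{j:a_j(\x)=0\}=G$ and
\[
\dim\{\y\in K(\x):b_j(t_j,\y)=0\text{ for all }j\in G\}\ge2 .
\]
In particular, $Y_\varnothing=\Sigma_\A\cap\Hh_\A$.

\begin{lem}\label{torus}
Let $S$ be free with $|S|=\kappa$, and let $t\in\R^S$. Let $\x_0\in F_S$ satisfy $a_j(\x_0)\ne0$ for $j\notin S$. For every open ball $U$ around $\x_0$ there is $G\subset S$ with
\[
\dim(Y_G\cap U)\ge2d-\kappa-|G|.
\]
\end{lem}

\begin{proof}
For $j\in S$ choose $\mathbf e_j\in F_{S\setminus\{j\}}$ with $a_j(\mathbf e_j)=1$, and put $\alpha_j=\arctan t_j$. Fix $\z\in F_S$ near $\x_0$ and small numbers $\rho_j>0$. On the torus $(\R/\pi\mathbb Z)^S$ define
\[
\x(\psi)=\z+\sum_{j\in S}\rho_j\sin(\psi_j-\alpha_j)e^{\ii\psi_j}\mathbf e_j .
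\]
This point lies in $U$, and its set of zero rows is $G(\psi)=\{j\in S:\psi_j=\alpha_j\}$.

Let $\lambda_j=\R e^{\ii\psi_j}$ for $j\in S$, and $\lambda_j=\R\,a_j(\x(\psi))$ otherwise. Consider the real bundle map
\[
\C^d\to\bigoplus_{j=1}^m\C/\lambda_j,\qquad \y\mapsto(a_j(\y)\bmod\lambda_j)_j .
\]
If $\x(\psi)\notin Y_{G(\psi)}$ for all $\psi$, its kernel is the trivial line $\R\x(\psi)$. The target is then stably isomorphic to the cokernel, which has rank $m-2d+1=\kappa-1$. However, $\C/\lambda_j$ is the M\"obius bundle of the $j$-th circle when $j\in S$, and is trivial otherwise. So the $\kappa$-th Stiefel--Whitney class of the target is nonzero, a contradiction.

Thus every $(\z,\rho)$ yields a point of some $Y_G\cap U$. For some $G$, the corresponding parameters form a set of full dimension $2d-\kappa$. The point $\x(\psi)$ determines $\z$ and the $\rho_j$ with $j\notin G$, which gives the claim.
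\end{proof}

\begin{lem}\label{descent}
For every $C$ there is $N$ with the following property. Let $G\subset T\subset[m]$, and let $E\subset[m]\setminus T$ be sparse on $F_T$ with $|E|\ge2d-C$. Consider the single rows $l$ of $E$ on $F_T$ for which $S=T\cup\{l\}$ is free. For all but $N$ of them, and for generic $(\x_0,t)\in F_S\times\R^S$, there is a neighborhood $U$ of $\x_0$ with
\[
Y_{G\cup\{l\}}\cap U\subset\overline{Y_G}.
\]
\end{lem}

\begin{proof}
\noindent{\it Step 1. Fixing the phases.} For $\theta\in\R^{E\cup G}$ put
\[
V_\theta=\{\y\in\C^d:b_j(\theta_j,\y)=0\text{ for all }j\in E\}.
\]
By Lemma \ref{amoeba} these equations are independent for some $\theta$. We restrict to the Zariski open set of such $\theta$, on which $\dim V_\theta\le C$. Let $Z_\theta$ be the set of $\x\in V_\theta\cap F_G$ for which the system
\begin{equation}\label{system}
b_j(\theta_j,\y)=0\quad(j\in G),\qquad \Im(\overline{a_j(\x)}\,a_j(\y))=0\quad(j\notin E)
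\end{equation}
has two independent solutions $\y\in V_\theta$. It is defined by minors of degree at most $C$ in $\x$.

We now complexify these real equations, allowing complex $\theta$ and $\x,\y\in\C^d\otimes_\R\C$, and keep the same notation. A \emph{piece} of $Z_\theta$ is an irreducible component of one of the reduced varieties
\begin{equation}\label{chain}
Z_\theta\supset\mathrm{Sing}\,Z_\theta\supset\mathrm{Sing}\,\mathrm{Sing}\,Z_\theta\supset\cdots .
\end{equation}
In an algebraic family, singular loci and irreducible components vary constructibly, and the number of components is bounded \cite[\S9]{ega}. The varieties defined in at most $C$ variables by polynomials of degree at most $C$ form finitely many such families. Hence $Z_\theta$ has at most $N=N(C)$ pieces.

\smallskip
\noindent{\it Step 2. Excluding at most $N$ rows.} Let $l$ and $S$ be as in the statement. For $\x\in F_{G\cup\{l\}}$ define $\theta(\x,t)$ by
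\[
\theta_j=\frac{\Im a_j(\x)}{\Re a_j(\x)}\quad(j\in E\setminus\{l\}),\qquad \theta_j=t_j\quad(j\in G\cup\{l\}),
\]
whenever the denominators are nonzero. Then $\x\in V_{\theta(\x,t)}$.

By (\ref{contract}), $E\setminus\{l\}$ is sparse on $F_S$. Lemma \ref{amoeba} therefore shows that $\theta(\x_0,t)$ fills an open set as $(\x_0,t)$ varies in $F_S\times\R^S$. It also shows that, for generic $\theta$, the space $\Lambda_{l,\theta}=V_\theta\cap F_S$ has dimension $\dim F_S-|E|+1$. These spaces form a vector bundle $\Lambda_l$ over a Zariski open set of $\theta$. Its total space is irreducible of dimension $\dim F_S+|G|+1$. The pair $(\theta(\x_0,t),\x_0)$ determines $\x_0$ and $|G|+1$ of the slopes, so the real pairs of this form are Zariski dense in $\Lambda_l$. Since $S$ is free, it follows that for generic $\theta$
\begin{equation}\label{distinct}
\Re a_j\text{ does not vanish identically on }\Lambda_{l,\theta}\qquad(j\in E\setminus\{l\}).
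\end{equation}

Let $Q_{l,\theta}$ be the union of the pieces of $Z_\theta$ on which $\Re a_l$ vanishes identically. Call $l$ \emph{bad} if $\Lambda_{l,\theta}\subset Q_{l,\theta}$ for generic $\theta$. Choose one $\theta$ that is generic for all rows. For a bad $l$, the linear space $\Lambda_{l,\theta}$ lies in one piece on which $\Re a_l=0$. By (\ref{distinct}), no other $\Re a_j$ with $j\in E$ vanishes on this piece. Different bad rows thus give different pieces, and at most $N$ rows are bad.

\smallskip
\noindent{\it Step 3. Leaving the hyperplane.} Suppose $l$ is not bad. The set $Q_l=\{(\theta,\x):\x\in Q_{l,\theta}\}$ is constructible with closed fibers, so its Zariski closure has the same fiber over a generic $\theta$. This closure does not contain $\Lambda_l$. Hence it misses $(\theta(\x_0,t),\x_0)$ for generic real $(\x_0,t)$.

Let $\x\in Y_{G\cup\{l\}}$ be close to $\x_0$, and put $\theta=\theta(\x,t)$. By continuity $\x\notin Q_{l,\theta}$. The solutions in $V_\theta$ of (\ref{system}) form exactly the space in the definition of $Y_{G\cup\{l\}}$, so $\x\in Z_\theta$. The point $\x$ is a smooth point of the last variety in (\ref{chain}) that contains it, and $\Re a_l$ does not vanish identically on the component through $\x$. This variety is defined over $\R$, so its real points near $\x$ are Zariski dense in that component.

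We therefore find real points $\x'\in Z_\theta$ arbitrarily close to $\x$ with $a_l(\x')\ne0$. Their set of zero rows is $G$. For $j\in E$ the number $a_j(\x')$ is nonzero and has slope $\theta_j$, so $b_j(\theta_j,\y)=0$ is equivalent to $\Im(\overline{a_j(\x')}a_j(\y))=0$. Hence $\x'\in Y_G$.
\end{proof}

Lemma \ref{descent} needs many single rows. Matrices with many tight sets can be treated directly. We call a tight set an \emph{atom} if it is minimal among tight sets with more than one element.

\begin{lem}\label{many}
If a set of rows that is sparse on $\C^d$ contains $\kappa$ distinct atoms, then $\dim(\Sigma_\A\cap\Hh_\A)\ge2d-\kappa$.
\end{lem}

\begin{proof}
Let $G_1,\dots,G_\kappa$ be the atoms. By minimality, any two share at most one row. The bipartite incidence graph of atoms and rows is a forest. Indeed, in a shortest cycle, one atom would meet the union of the other atoms of the cycle in exactly two rows. That union is tight, so the intersection would be a tight set of even size, which is impossible.

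Let $M_i\subset\R^m$ consist of the vectors supported on $G_i$ with coordinate sum zero. In any nonempty subfamily of the atoms, some member shares at most one row with the union of the others. It follows that the sum of the $M_i$ is direct.

Consider the algebraic map
\[
\pi:\Hh_\A\to\prod_i\mathbb P(V_i),\qquad \pi_i(\x)=[(a_j(\x))_{j\in G_i}],
\]
where $V_i=\{(a_j(\x))_{j\in G_i}:\x\in\C^d\}$. Since $G_i$ is tight, $\mathbb P(V_i)$ has real dimension $|G_i|-1=\dim M_i$. For $\mu\in M_i$, the function $\sum_j\mu_j\arg a_j$ factors locally through $\pi_i$. By Lemma \ref{amoeba} and the directness of the sum, $\pi$ is a submersion at a generic point. The values of $\pi$ at its submersion points therefore contain a nonempty complex Zariski open set.

Apply Lemma \ref{degree} to the coordinate forms on $V_i$. It gives a piece of real hypersurface $\Gamma_i\subset\mathbb P(V_i)$ such that the forms $\omega_j(\x)$, $j\in G_i$, are dependent whenever $\pi_i(\x)\in\Gamma_i$. The product of the $\Gamma_i$ lies in no proper complex subvariety. So it contains a value of $\pi$ at a submersion point, and its preimage has dimension at least $2d-\kappa$.

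At a point $\x$ of this preimage there is, for each $i$, a nonzero relation $\sum_{j\in G_i}\mu_j\omega_j(\x)=0$. Evaluation at $\ii\x$ shows that $\mu\in M_i$. These $\kappa$ relations are independent, so the $\omega_j(\x)$ have rank at most $m-\kappa=2d-2$. Hence $\x\in\Sigma_\A$.
\end{proof}

When there are few atoms, most rows stay single after restriction to a typical $F_T$. The proof is in the Appendix.

\begin{lem}\label{tuples}
Given $\kappa$, $s\ge0$ and $\varepsilon>0$, there is $C$ with the following property. Suppose $m\ge C$, and suppose that deleting at most $2\kappa$ rows leaves a set that is sparse on $\C^d$ and has only single rows. Then all but a fraction $\varepsilon$ of the $s$-element sets $T\subset[m]$ satisfy:
\begin{itemize}
\item[(a)] $T$ is free;
\item[(b)] some $E\subset[m]\setminus T$ with $|E|\ge m-C$ is sparse on $F_T$ and has at least $(1-\varepsilon)m$ single rows on $F_T$.
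\end{itemize}
\end{lem}

\noindent{\it Proof of Theorem \ref{exact}:} If $\rank\A<d$, or if the forms $\omega_j(\x)$ have generic rank less than $2d-1$, then $\Hh_\A\subset\B_\A$ and we are done. Otherwise Lemma \ref{amoeba} gives a sparse set of $2d-1$ rows. If it contains $\kappa$ atoms, we use Lemmas \ref{many} and \ref{rank}. If not, we delete one row from each atom. All remaining rows of this set are single, and at most $2\kappa$ rows of $\A$ have been left out. So Lemma \ref{tuples} applies.

Use that lemma with $\varepsilon=1/(8\kappa)$ for $s=\kappa-1$ and $s=\kappa$. For each $T$ of size $\kappa-1$ satisfying (b), fix a set $E$ as in (b). Call a pair $(T,l)$ with $|T|=\kappa-1$ and $l\notin T$ \emph{good} if
\begin{itemize}
\item $T$ satisfies (b) and $T\cup\{l\}$ is free;
\item $l$ is a single row of $E$ on $F_T$;
\item the conclusion of Lemma \ref{descent} holds for $l$ and every $G\subset T$.
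\end{itemize}
The fraction of pairs that are not good is at most
\[
2\varepsilon+\frac{\varepsilon m+2^{\kappa-1}N}{m-\kappa+1},
\]
where $N$ depends only on $\kappa$. For large $d$ this is less than $1/\kappa$. Hence there is a set $S$ of size $\kappa$ such that $(S\setminus\{l\},l)$ is good for every $l\in S$.

Choose a generic $(\x_0,t)\in F_S\times\R^S$. There is an open ball $U$ around $\x_0$ such that $Y_G\cap U\subset\overline{Y_{G\setminus\{l\}}\cap U}$ for all $l\in G\subset S$. The sets $Y_G$ and $Y_{G\setminus\{l\}}$ are disjoint, so (\ref{frontier}) gives
\[
\dim(Y_{G\setminus\{l\}}\cap U)\ge\dim(Y_G\cap U)+1 .
\]
Start from the set $G$ of Lemma \ref{torus} and remove its elements one by one. We obtain $\dim Y_\varnothing\ge2d-\kappa$, and $Y_\varnothing=\B_\A\cap\Hh_\A$ by Lemma \ref{rank}.

Zero rows do not affect $\B_\A$. Taking $\kappa=k-1$ therefore gives $\m(d,k)\ge2d-2+k$ for $k\ge2$ and large $d$. The case $k=1$ is in Theorem \ref{lower}, and the reverse inequality is in Theorem \ref{generic}. \hfill$\square$

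\section{Comparison with previous works}\label{sec5}

\subsection{The two endpoints}

At $k=1$ we recover $\m_{\rm ae}(d)=2d-1$ from \cite{chen}. The lower bound $\m_{\rm all}(d)\geq 2d$ of \cite{chen} says that $2d-1$ measurements miss at least one signal. Lemma \ref{degree} shows that they miss a whole hypersurface, and Theorem \ref{exact} gives the sharp statement for any bounded number of additional measurements.

By \cite[Theorem 4]{bandeira}, the map $\x\mapsto|\A\x|$ is injective up to a global phase if and only if $\dim K(\x)=1$ for all $\x\ne\mathbf0$. Theorem 5 of that paper already relates this condition to phases taken modulo $\pi$. With Lemma \ref{rank}, this identifies $\m_{\rm all}(d)$ with the minimal measurement number of phase retrieval. Thus $\m_{\rm all}(d)\le4d-4$ \cite{conca}, and $\m_{\rm all}(d)\ge4d-2-2\alpha$ for $d>4$ \cite{heinosaari,wang}, where $\alpha$ is the number of ones in the binary expansion of $d-1$. Also $\m_{\rm all}(4)=11$ \cite{vinzant,huangkim} and $\m_{\rm all}(6)\le19$ \cite{kim}. At $k=2d-2$, Theorems \ref{generic} and \ref{lower} give $4d-3-2\alpha\le\m_{\rm all}(d)\le4d-4$, which is not new. We know of no earlier bounds on the dimension of $\B_\A$ that cover the intermediate range for every matrix.

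\subsection{Methods}

The upper bound in Theorem \ref{generic} is an incidence count of the kind used in \cite{conca}. Theorem \ref{lower} applies the integrality method of Atiyah and Hirzebruch \cite{atiyah} on a linear subspace of $\mathbb{CP}^{d-1}$. Obstructions of this type entered the subject through \cite{heinosaari}. The map in Lemma \ref{degree} and the vanishing of its degree were used by Xu \cite{xu} for almost everywhere phase retrieval.

Testing a matrix on signals with many zero measurements goes back to Finkelstein \cite{finkelstein}. Huang and Kim \cite{huangkim} combined one such hyperplane with characteristic classes. The chain (\ref{chain}) is due to Whitney \cite{whitney}. The calculus of tight and closed sets is modeled on combinatorial rigidity \cite{laman} and on predimension arguments \cite{hrushovski}. Its link with the rank of the forms $\omega_j$ is the theorem of \cite{draisma}.

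\section{Affine phase-only reconstruction}\label{sec6}

Now we observe $\sign(\A\x+\bb)$ with $\bb\in\C^m$. Let $\B_{\A,\bb}$ be the set of $\x$ that are not determined exactly by these data. Define $\m'(d,k)$ and $\m'_{\rm all}(d)$ as before, with $\B_{\A,\bb}$ in place of $\B_\A$. Chen and Ng proved $2d+1\le\m'_{\rm all}(d)\le3d$ and $\m'(d,1)=2d$ \cite[Theorems 11--13]{chen}.

\begin{theorem}\label{affine}
We have $\m'_{\rm all}(d)=3d$. For every fixed $k$ and all sufficiently large $d$, we have $\m'(d,k)=2d-1+k$.
\end{theorem}

\begin{proof}
For the first claim we adapt the argument of Gao, Sun, Wang and Xu for affine phase retrieval \cite{gao}. Let $m\le3d-1$. We may assume $\rank\A=d$. Choose $\x$ so that $d$ entries of $\A\x+\bb$ vanish. At most $2d-1$ of the real equations $\Im(\overline{(\A\x+\bb)_j}\,a_j(\y))=0$ are nontrivial, so they have a solution $\y\ne\mathbf0$. Then $\sign(\A(\x+t\y)+\bb)$ is constant for small $t>0$. Hence $\m'_{\rm all}(d)\ge3d$, which matches the upper bound of \cite{chen}.

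For the second claim put
\[
\widetilde\A=\begin{bmatrix}\A&\bb\\ \mathbf0&1\end{bmatrix}\in\C^{(m+1)\times(d+1)}.
\]
Then $\x\in\B_{\A,\bb}$ if and only if $(\x,1)\in\B_{\widetilde\A}$. So $\B_{\A,\bb}$ has the same codimension as $\B_{\widetilde\A}\cap\{x_{d+1}\ne0\}$, a set that lies between $\B_{\widetilde\A}\cap\Hh_{\widetilde\A}$ and $\B_{\widetilde\A}$. For $k\geq 2$ the lower bound follows from Theorem \ref{exact}, after zero rows are discarded. The upper bound follows from Theorem \ref{generic}, since any matrix with a nonzero last row takes the form $\widetilde\A$ after a change of coordinates.
\end{proof}

\begin{rem}\label{limit}
Apply the construction of $\widetilde\A$ to $3(d-1)$ affine measurements that recover all of $\C^{d-1}$. We get a matrix with $3d-2$ rows and $d$ columns for which $\B_{\widetilde\A}\cap\Hh_{\widetilde\A}$ is empty. So the first assertion of Theorem \ref{exact} is false for $\kappa=d$.
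\end{rem}

\section{Concluding remarks}\label{sec7}

For a generic matrix, each phase measurement beyond $2d-2$ lowers the dimension of the exceptional set by one, as long as $m<\m_{\rm all}(d)$. No matrix does better when the codimension is fixed and $d$ is large, and no matrix ever saves more than $2\log_2d+3$ measurements.

Two questions remain. First, our threshold $d_0(k)$ is very large, and it would be interesting to find the full range of $(d,k)$ in which $\m(d,k)=2d-2+k$. Second, consider the least number of nonzero rows for which $\Hh_\A\subset\mathcal W_\A$. By Theorem \ref{exact} it exceeds $2d$ by an amount that tends to infinity, and by Remark \ref{limit} it is at most $3d-2$. We do not know whether it equals $3d-2$.

\appendix
\section{Proofs: selection of rows}

We first study restriction to one hyperplane. Let $E\subset[m]$ be sparse on $F$, write $\delta=\delta_F$, and identify each row with its restriction to $F$. In this appendix, dimensions of vector spaces are complex. A \emph{block} is a set $B\subset E$ with $|B|\ge3$ and $\delta(B)=2$. By (\ref{contract}), if $l$ and $l'$ are single, then $l'$ stays single in $E\setminus\{l\}$ on $F\cap\ker a_l$ unless some block contains both. We use two facts.
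\begin{itemize}
\item[(F1)] A set containing a single row and at least one more row has $\delta\ge2$.
\item[(F2)] If two sets with $\delta=2$ share two single rows, then their union and intersection have $\delta=2$.
\end{itemize}
The first is the definition of a single row. The second follows from it by submodularity.

\begin{lem}\label{pairs}
For every $\varepsilon>0$ there is $C$ such that the following holds when $m\ge C$. One can assign to each single row $l$ a set $D_l\subset E\setminus\{l\}$ with $|D_l|\le C$, so that at most $\varepsilon m^2$ ordered pairs $(l,l')$ of distinct single rows lie in a block disjoint from $D_l$.
\end{lem}

\begin{proof}
Put $\gamma=\varepsilon/6$ and $\eta=\varepsilon\gamma^3/24$. Call an ordered triple of distinct single rows of $E$ \emph{collinear} if it lies in a block of rows not yet deleted. Delete rows one at a time, as long as some deletion destroys at least $\eta m^3$ collinear triples. This removes a set $D$ with $|D|\le1/\eta$.

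From now on we work in $E\setminus D$. Let $I$ be the set of single rows of $E$ that remain. A \emph{line} is a maximal block containing at least two rows of $I$. By (F2), all blocks through two given rows of $I$ lie in one line.

\smallskip
\noindent{\it Step 1. We have $\sum_L|L\cap I|\le2m$, the sum being over all lines.}

The maximal tight sets, which we call \emph{classes}, partition $E\setminus D$. Each row of $I$ is a class. By submodularity and maximality, each line is a union of classes. For a union $X$ of $n(X)$ classes, let $R(X)$ be the kernel of the sum map $\bigoplus\spn G\to\spn X$, where $G$ runs over these classes. Then
\begin{equation}\label{null}
\delta(X)=n(X)-2\dim R(X).
\end{equation}
If $R(X)\ne0$, then $X$ contains at least two classes and is not tight, so $n(X)\ge2\dim R(X)+2$. For a line $L$ equality holds and $n(L)\ge3$. Hence $n(L)\le4\dim R(L)$.

We claim that the sum of the subspaces $R(L)$ of $R(E\setminus D)$ is direct. Otherwise take a minimal family $L_1,\dots,L_p$ for which it is not, so that $p\geq 2$. Let $X$ be its union, and let $t\ge1$ be the dimension of the kernel of $\bigoplus R(L_i)\to R(X)$. By minimality this kernel projects injectively to each $R(L_i)$. Its image is supported on the classes that $L_i$ shares with the other lines of the family. So there are at least $2t+2$ such classes in each $L_i$.

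A class lying in $\mu\ge2$ of the lines is overcounted $\mu-1\ge\mu/2$ times in $\sum_in(L_i)$. Thus
\[
n(X)\le\sum_in(L_i)-p(t+1),\qquad \dim R(X)\ge\sum_i\dim R(L_i)-t .
\]
By (\ref{null}),
\[
\delta(X)\le2p+2t-p(t+1)=2-(p-2)(t-1)\le2 .
\]
By (F1), $X$ is a block, which contradicts the maximality of $L_1$. This proves the claim. We conclude that $\sum_Ln(L)\le4\dim R(E\setminus D)\le2m$.

It follows that the lines with $|L\cap I|\le\gamma m$ contain at most $2\gamma m^2$ ordered pairs from $I$. There are at most $2/\gamma$ other lines. Fix one of them, $L$, and put $J=L\cap I$.

\smallskip
\noindent{\it Step 2. Choosing a partner in $L$.}

Given a pair $K\subset J$, call $U$ \emph{closed} if $K\subset U\subset L$ and $\delta(U)=2$. By (F2), unions and intersections of closed sets are closed. For $j\in L$ let $\langle j\rangle$ be the smallest closed set containing $j$.

If $l\in J\setminus K$ and $j\in\langle l\rangle$, then deleting $j$ would destroy the collinearity of $K\cup\{l\}$. By the choice of $D$, the sum of $|\langle l\rangle|$ over all ordered pairs $K$ and all $l\in J\setminus K$ is at most $\eta m^4$. For large $m$ we can therefore fix $K$ with
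\[
\sum_{l\in J\setminus K}|\langle l\rangle|\le2\eta m^2/\gamma^2 .
\]
Call $l,l'\in J\setminus K$ \emph{incomparable} if $l\notin\langle l'\rangle$ and $l'\notin\langle l\rangle$. All but $4\eta m^2/\gamma^2+4m$ ordered pairs in $J$ are incomparable.

For $j\in L\setminus K$ let $P(j)=\{j'\in L:\langle j'\rangle=\langle j\rangle\}$. The set $\langle j\rangle\setminus P(j)$ is the union of the sets $\langle j'\rangle$ over its elements, so it is closed. Closed sets have even size, and hence $|P(j)|$ is even. For each $l\in J\setminus K$ choose a \emph{partner} $l^*\in P(l)\setminus\{l\}$.

\smallskip
\noindent{\it Step 3. Only $O(m^{3/2})$ incomparable pairs $(l,l')$ lie in a block avoiding $l^*$.}

Let $B$ be such a block, so $B\subset L$. For a closed $U$, submodularity and (F1) give
\begin{equation}\label{cut}
\delta(B\cap U)\le2,\quad\text{and if equality holds then $B\cup U$ is closed.}
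\end{equation}
The set $B\cup\langle l'\rangle$ contains $l$ but not $l^*$, so it is not closed. Hence $B\cap\langle l'\rangle$ is tight, and equals $\{l'\}$. Put $U=\langle l\rangle\cup\langle l'\rangle$. By (\ref{cut}) and (F1), $\delta(B\cap U)=2$. So $B\cap\langle l\rangle=(B\cap U)\setminus\{l'\}$ has odd size. By (\ref{cut}) it is tight, and equals $\{l\}$. Thus $B\cap U=\{l,l'\}$.

Choose $j\in B\setminus U$ with $\langle j\rangle$ minimal, and put $P=P(j)$. The set $U'=U\cup(\langle j\rangle\setminus P)$ is closed, is disjoint from $P$, and meets $B$ in $\{l,l'\}$. By (\ref{cut}), $B\cup U'$ is closed. It contains $j$, so $P\subset B$. Applying (\ref{cut}) and (F1) to the closed set $U'\cup P$ gives $\delta(P\cup\{l,l'\})=2$.

Let $U_P$ be the largest closed set disjoint from $P$. It contains $U'$, and $U_P\cup P$ is closed. For $X$ disjoint from $P$ we have
\[
\delta(X\cup P)=\delta(X)+\delta(P)-2\dim(\spn X\cap\spn P).
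\]
For both $X=\{l,l'\}$ and $X=U_P$, the intersection therefore has dimension $\delta(P)/2\ge1$. So the nonzero space $W_P=\spn U_P\cap\spn P$, which depends only on $P$, lies in $\spn\{a_l,a_{l'}\}$.

For each $P$ that occurs, fix a nonzero $v_P\in W_P$ that is not proportional to a single row outside $P$. This is clearly possible if $\dim W_P\ge2$. If $\dim W_P=1$, then $\delta(P)=2$, and such a row in $\spn P$ would form a tight set with $P$, contrary to (F1). Then
\begin{equation}\label{edge}
v_P=\beta a_l+\beta' a_{l'},\qquad\beta\beta'\ne0 .
\end{equation}

There are at most $m$ vectors $v_P$. Split them into at most $r=\lceil\sqrt m\,\rceil$ groups of size at most $r$. For one group, form the graph on $J$ whose edges are the pairs satisfying (\ref{edge}) for a vector of the group. Modulo the span of the group, the rows in a connected component span a space of dimension at most one. If $X$ is the union of the components with at least three vertices, then $\rank X\le r+|X|/3$. Sparsity gives $|X|\le2\rank X$, and so $|X|\le6r$. The graph thus has at most $m/2+18r^2$ edges. Summing over the groups proves Step 3.

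\smallskip
\noindent{\it Step 4. Conclusion.}

For $l\in I$, let $D_l$ consist of $D$ and the partners of $l$ in the lines with $|L\cap I|>\gamma m$. Then $|D_l|\le1/\eta+2/\gamma$. For a single row $l\in D$, let $D_l=\varnothing$. The number of pairs in the statement is at most
\[
\frac m\eta+2\gamma m^2+\frac2\gamma\Big(\frac{4\eta m^2}{\gamma^2}+O(m^{3/2})\Big)=\frac{2\varepsilon}3m^2+O_\varepsilon(m^{3/2}).
\]
This is at most $\varepsilon m^2$ for large $m$.
\end{proof}

\noindent{\it Proof of Lemma \ref{tuples}:} We use induction on $s$, for all $\varepsilon$ at once. The case $s=0$ is the hypothesis. Apply the case $s$ with $\varepsilon'=\varepsilon/4$, and let $C'$ be its constant. Let $T$ and $E$ satisfy (a) and (b) with these parameters. Apply Lemma \ref{pairs} to $E$ on $F_T$, with $\varepsilon'^2$ in place of $\varepsilon$.

Consider the rows $l$ with the following three properties:
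\begin{itemize}
\item $l$ is a single row of $E$ on $F_T$;
\item on $F_T$, the row $l$ is not proportional to any row outside $E\cup T$;
\item at most $\varepsilon'm$ other single rows lie with $l$ in a block disjoint from $D_l$.
\end{itemize}
The first and third conditions each exclude at most $\varepsilon'm$ rows. The second excludes at most $C'$ rows, because the rows outside $T$ are nonzero on $F_T$ and no two rows of a sparse set are proportional.

For such an $l$, the set $T\cup\{l\}$ is free. By (\ref{contract}), $E\setminus(D_l\cup\{l\})$ is sparse on $F_{T\cup\{l\}}$ and has at least $(1-2\varepsilon')m-|D_l|-1$ single rows there. It omits a number of rows bounded in terms of $\kappa$, $s$ and $\varepsilon$. So for large $m$, the set $T\cup\{l\}$ satisfies (a) and (b) with parameter $\varepsilon$.

The fraction of pairs $(T,l)$ that we have excluded is at most $3\varepsilon'+o(1)\le\varepsilon$. Every set of size $s+1$ arises from the same number of pairs, which completes the induction. \hfill$\square$

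\end{document}
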